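\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pg}{\mathcal{P}}

\title{A Short Convergence Proof for Solution Seeking in Graphical $N$-coalition Noncooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ye, Hu, Lewis and Xie \cite{YHLX} on semi-global practical convergence to the Nash equilibrium of a strictly monotone graphical $N$-coalition game. The proof has two steps: 1. All coupling between the actions and their gradient estimators is removed by completing one square. 2. The resulting inequality is integrated once, which gives the class $\mathcal{KL}$ bound in closed form. No comparison lemma, ultimate boundedness theorem or singular perturbation theorem is used. The same argument covers a single coalition and coalitions with a single agent. An example shows that the residual term in the theorem cannot be dropped.
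\end{abstract}

\section{INTRODUCTION}

Many networked systems combine cooperation within groups with competition between groups. The $N$-coalition noncooperative games of \cite{YHL} model this situation: each coalition is a player, and its cost is the sum of the private costs of its members. As no member knows the gradient of that sum, the members estimate it by dynamic average consensus \cite{Freeman} and move slowly against their estimates. Ye, Hu, Lewis and Xie \cite{YHLX} used interference graphs to reduce the number of estimates. Their main result, Theorem 1 of \cite{YHLX}, states that a small enough gain steers any bounded set of initial states into any given neighborhood of the equilibrium, with a class $\mathcal{KL}$ transient. The pseudo-gradient only has to be strictly monotone.

The proof in \cite{YHLX} solves a Lyapunov equation for each estimator and bounds the coupling terms separately, using an estimation lemma and local Lipschitz constants. It then introduces two class $\mathcal{K}$ minorants and tunes a free parameter in Young's inequality. The $\mathcal{KL}$ estimate itself is left to the proof of \cite[Theorem 4.18]{Khalil}, which needs the comparison lemma and a further lemma on the solutions of a scalar differential equation. We know of no other direct proof. Later analyses of multi-cluster games, such as \cite{Meng}--\cite{Pang}, concern different, discrete-time algorithms and assume strong monotonicity. General two-time-scale theorems \cite{TMN}, \cite{Krilasevic} give conclusions of the same kind, but quoting them moves the work into their much longer proofs.

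The argument below keeps the error coordinates of \cite{YHLX}. It also keeps the weighted distance to the equilibrium used there, which goes back to Rosen \cite{Rosen}. Dominating bounded cross terms on a compact annulus by a fast dissipative term is a standard device of semi-global stabilization; see Teel and Praly \cite{TP}. The final integration adapts the classical proof of the $O(1/t)$ rate of gradient flow, in which a decreasing integrand is bounded below by its last value. A discrete version of that step is used to construct a $\mathcal{KL}$ function for switched affine systems by Cinto et al. \cite{Cinto}.

The contributions of this paper are the following.
\begin{enumerate}
\item Theorem 1 of \cite{YHLX} is proved at full strength from two elementary facts, recalled in Section \ref{prelim}. The coupling terms need no individual estimates, because they share a factor. No comparison equation is needed, because monotonicity of the game makes the dissipation increase along rays.
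\item The proof gives formulas for the gain threshold and for the $\mathcal{KL}$ function, and the latter is the same for all initial sets and accuracies. The special cases treated separately in \cite{YHLX} are included.
\end{enumerate}

\section{Problem Formulation}

There are $N\geq1$ coalitions, and coalition $i$ has $m_i\geq1$ agents. Agent $j$ of coalition $i$ chooses $x_{ij}\in\mathbb{R}$ and holds a private cost $f_{ij}(\x)$. Here $\x_i$ collects the actions of coalition $i$, $\x_{-i}$ those of the other coalitions, and $\x$ all actions. The cost of coalition $i$ is $f_i=\sum_{j=1}^{m_i}f_{ij}$. Its agents exchange information over a weighted graph $\mathcal{G}_C^i$ with adjacency matrix $[a_i^{jl}]$.

\begin{Definition}
A profile $\x^*$ is a Nash equilibrium if, for every $i$, the vector $\x_i^*$ minimizes $f_i(\cdot,\x_{-i}^*)$ over $\mathbb{R}^{m_i}$.
\end{Definition}

As in \cite{YHLX}, a Nash equilibrium $\x^*$ is supposed to exist, and two assumptions are made. The pseudo-gradient $\Pg$ is the vector with entries $\Pg_{ik}=\partial f_i/\partial x_{ik}$.

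\begin{Assumption}\label{smooth}
Every $f_{ij}$ is of class $\mathcal{C}^2$.
\end{Assumption}

\begin{Assumption}\label{mono}
$(\x-\mathbf{y})^T(\Pg(\x)-\Pg(\mathbf{y}))>0$ whenever $\x\neq\mathbf{y}$.
\end{Assumption}

Since the actions are unconstrained, $\Pg(\x^*)=\mathbf{0}$.

\section{$N$-coalition noncooperative games on interference graphs}

This section recalls the strategy of \cite{YHLX}, writes it in error coordinates and states the convergence result.

Two agents $j\neq k$ of coalition $i$ are adjacent in the interference graph $\mathcal{G}_I^i$ when $f_{ij}$ depends on $x_{ik}$ or $f_{ik}$ depends on $x_{ij}$. Let $S_{ik}$ consist of $k$ and its neighbors in $\mathcal{G}_I^i$, and let $n_{ik}$ be its cardinality. Then
\begin{equation}\label{sum}
\Pg_{ik}(\x)=\sum\nolimits_{j\in S_{ik}}\frac{\partial f_{ij}(\x)}{\partial x_{ik}}.
\end{equation}
The subgraph of $\mathcal{G}_C^i$ induced by $S_{ik}$ is the interference-to-$k$ communication graph $\mathcal{G}_{C_k}^i$. Its Laplacian is denoted by $L_{ik}$.

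\subsection{Nash equilibrium seeking strategy}

Fix constants $\bar d_{ik}>0$ and let $\delta>0$ be a gain. For all $i,k$ and all $j\in S_{ik}$, the strategy is
\begin{equation}\label{strategy}
\begin{aligned}
\dot x_{ik}&=-\delta\bar d_{ik}\,g_{ikk},\\
\dot w_{ijk}&=-\sum\nolimits_{l\in S_{ik}}a_i^{jl}(g_{ijk}-g_{ilk}),\quad w_{ijk}(0)=0,\\
g_{ijk}&=w_{ijk}+\partial f_{ij}(\x)/\partial x_{ik}.
\end{aligned}
\end{equation}
Stacking $w_{ijk}$, $g_{ijk}$ and $\partial f_{ij}/\partial x_{ik}$ over $j\in S_{ik}$ into $W_{ik}$, $G_{ik}$ and $F_{ik}$ gives
\[
\dot W_{ik}=-L_{ik}G_{ik},\qquad G_{ik}=W_{ik}+F_{ik}(\x).
\]

\subsection{Convergence analysis}

Suppose that every $\mathcal{G}_{C_k}^i$ is undirected and connected. Let the columns of $R_{ik}$ be an orthonormal basis of the orthogonal complement of the all-ones vector $\one\in\mathbb{R}^{n_{ik}}$. Put $z_{ik}=R_{ik}^TG_{ik}$, an empty vector if $n_{ik}=1$, and stack these vectors into $z$. This is the consensus error, called $\bar G$ in \cite{YHLX}. The full error is
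\[
\chi=(z,e),\qquad e=\x-\x^*.
\]

The sum $\one^TW_{ik}$ stays at zero because $\one^TL_{ik}=0$. By \eqref{sum}, $\one^TG_{ik}=\Pg_{ik}(\x)$, that is,
\begin{equation}\label{split}
G_{ik}=\frac{\Pg_{ik}(\x)}{n_{ik}}\one+R_{ik}z_{ik}.
\end{equation}
Substituting \eqref{split} into \eqref{strategy} and using $L_{ik}\one=0$ gives
\begin{equation}\label{loop}
\dot e=-\delta D\big(\Pg(\x)+Bz\big),\qquad \dot z=-Az+J(\x)\dot e.
\end{equation}
Here $D=\text{diag}\{\bar d_{ik}/n_{ik}\}$ and $A=\text{diag}\{R_{ik}^TL_{ik}R_{ik}\}$. The constant matrix $B$ is defined by $(Bz)_{ik}=n_{ik}(R_{ik}z_{ik})_k$, and $J$ stacks the continuous matrices $R_{ik}^T\,\partial F_{ik}/\partial\x$. None of these depends on $\delta$. Connectivity provides $\lambda>0$ with $z^TAz\geq\lambda\|z\|^2$.

Besides the Euclidean norm $\|\cdot\|$, we use the norm $|\cdot|$ and the dissipation $\omega$ defined by
\[
|\chi|^2=\|z\|^2+e^TD^{-1}e,\qquad \omega(\chi)=\|z\|^2+e^T\Pg(\x^*+e).
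\]
Fix $c\geq1$ such that $c^{-1}\|\chi\|\leq|\chi|\leq c\|\chi\|$ for all $\chi$.

\begin{Lemma}\label{lem}
Under Assumptions \ref{smooth}--\ref{mono}, the function
\[
\alpha(s)=\min\Big\{s^2,\ \min_{|\chi|=s}\omega(\chi)\Big\},\qquad s\geq0,
\]
is of class $\mathcal{K}_\infty$.
\end{Lemma}
\begin{Proof}
The proof is given in Section \ref{lemproof}.
\end{Proof}

It follows that
\begin{equation}\label{phi}
\phi(s,\tau)=c\,\alpha^{-1}\!\left(\frac{c^2s^2}{1+\tau}\right)
\end{equation}
is of class $\mathcal{KL}$. It is the function that appears in the main result.

\begin{Theorem}\label{main}
Let Assumptions \ref{smooth}--\ref{mono} hold, and let every $\mathcal{G}_{C_k}^i$ be undirected and connected. For all $\Delta,v>0$ there is $\delta^*(\Delta,v)>0$ with the following property. If $0<\delta<\delta^*$ and $\|\chi(0)\|<\Delta$, then the solution of \eqref{strategy} exists for all $t\geq0$ and
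\begin{equation}\label{bound}
\|\chi(t)\|\leq\max\big\{\phi(\|\chi(0)\|,\delta t),\,v\big\}.
\end{equation}
In particular, $\|\chi(t)\|\leq\phi(\|\chi(0)\|,\delta t)+v$.
\end{Theorem}
\begin{Proof}
The proof is given in Section \ref{mainproof}.
\end{Proof}

\begin{Remark}
For $N\geq2$ and all $m_i\geq2$, the last inequality is Theorem 1 of \cite{YHLX}. The connectivity of $\mathcal{G}_I^i$ assumed there is not needed. Taking some $m_i=1$, or $N=1$, gives Corollaries 1 and 2 of \cite{YHLX}. If all $m_i=1$, then $z$ is absent and inequality \eqref{decay} below holds everywhere for every $\delta>0$. In that case \eqref{bound} holds globally with $v=0$, which covers ordinary noncooperative games and single-agent minimization.
\end{Remark}

\section{An Example}

The following example shows that $v$ cannot in general be replaced by $0$, whatever the gain. It plays no part in the proof of Theorem \ref{main}. The mechanism is the known instability of damped second-order dynamics driven by a rotation; compare \cite{AM}.

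\begin{Example}
Let $N=m_1=m_2=2$ and $\bar d_{ik}=2$. Join the two agents of each coalition by an edge of weight $1/2$, and set
\[
f_{ij}=\tfrac14(x_{1k}^2+x_{2k}^2)^2+(-1)^ix_{1k}x_{2k},\qquad k=3-j.
\]
With $\xi_k=[x_{1k},x_{2k}]^T$ and $\Theta=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, we have $[\Pg_{1k},\Pg_{2k}]^T=\|\xi_k\|^2\xi_k+\Theta\xi_k$. This is the gradient of a strictly convex function plus a skew-symmetric map. Hence the hypotheses of Theorem \ref{main} hold, with $\x^*=\mathbf{0}$.

Here $g_{i11}=w_{i11}$ and $g_{i11}+g_{i21}=\Pg_{i1}$, so $\dot g_{i11}=-g_{i11}+\Pg_{i1}/2$. Therefore $\xi=\xi_1$ satisfies
\[
\ddot\xi+\dot\xi+\delta(\|\xi\|^2\xi+\Theta\xi)=0,\qquad\dot\xi(0)=0.
\]
For $E=\frac12\|\xi\|^2+(\xi-2\delta\Theta\xi)^T\dot\xi$, differentiation gives
\[
\dot E=\|\dot\xi+\delta\Theta\xi\|^2+\delta\|\xi\|^2(\delta-\|\xi\|^2).
\]
Suppose that \eqref{bound} held with $v=0$ for some $\delta,\Delta>0$ and some $\phi\in\mathcal{KL}$. Since $\chi(0)\to0$ as $\x(0)\to\mathbf{0}$, a small $\x(0)$ with $\xi(0)\neq0$ would give $\|\xi(t)\|^2\leq\delta$ for all $t$, and $\chi(t)\to0$. The first property yields $E(t)\geq E(0)>0$. The second, with \eqref{loop}, yields $E(t)\to0$. This is a contradiction.
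\end{Example}

\section{Conclusion}

The convergence theorem of \cite{YHLX} has been proved by completing one square and integrating one inequality. The proof applies to any number of coalitions of any size, and it makes the gain threshold and the transient bound explicit. Under strict monotonicity alone, the residual neighborhood in the conclusion is unavoidable.

\section{Appendix}

\subsection{Preliminaries}\label{prelim}

A function on $[0,\infty)$ is of class $\mathcal{K}$ if it is continuous, strictly increasing and zero at zero. It is of class $\mathcal{K}_\infty$ if it is also unbounded. A continuous function $\phi(s,\tau)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $s$ and decreases to zero as $\tau\to\infty$.

Two standard facts are used. First, the Laplacian $L$ of a connected undirected graph is symmetric, satisfies $L\one=0$, and is positive definite on the orthogonal complement of $\one$. Second, an autonomous differential equation with a $\mathcal{C}^1$ right-hand side on a Euclidean space has unique maximal solutions, and those that stay bounded in forward time exist for all $t\geq0$.

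\subsection{Proof of Lemma \ref{lem}}\label{lemproof}

For $u=(u_z,u_e)$ with $|u|=1$, write $\omega(su)=s\mu_u(s)$, where
\[
\mu_u(s)=s\|u_z\|^2+u_e^T\Pg(\x^*+su_e).
\]
This function is continuous in $(s,u)$ and vanishes at $s=0$. It is strictly increasing in $s$: the first term is if $u_z\neq0$, and the second is if $u_e\neq0$, by Assumption \ref{mono}. The sphere $|u|=1$ is compact, so $\mu(s)=\min_{|u|=1}\mu_u(s)$ is also continuous, zero at zero and strictly increasing. Hence $\alpha(s)=s\min\{s,\mu(s)\}$ is of class $\mathcal{K}_\infty$.

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

\emph{Step 1: Completing the square.} By \eqref{loop},
\[
\tfrac12\tfrac{d}{dt}|\chi|^2=-\delta\omega(\chi)-z^TAz+\delta z^Th(\chi),
\]
where $h(\chi)=z-B^Te-J(\x)D(\Pg(\x)+Bz)$ is continuous and independent of $\delta$. Put $\varepsilon=v/c$ and $r=c\Delta+\varepsilon$. Let $M>0$ bound $\|h\|$ on the ball $|\chi|\leq r$, and set
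\[
\delta^*=2\lambda\alpha(\varepsilon)/M^2.
\]
On that ball, for $0<\delta<\delta^*$,
\[
-z^TAz+\delta z^Th\leq-\lambda\|z\|^2+\delta M\|z\|\leq\frac{\delta^2M^2}{4\lambda}<\frac{\delta}{2}\alpha(\varepsilon).
\]
Since $\omega(\chi)\geq\alpha(|\chi|)$ and $\alpha$ is increasing,
\begin{equation}\label{decay}
\tfrac{d}{dt}|\chi|^2\leq-\delta\alpha(|\chi|)<0\quad\text{whenever }\varepsilon\leq|\chi|\leq r.
\end{equation}

\emph{Step 2: Integrating.} By \eqref{decay}, a solution can leave neither the ball $|\chi|\leq r$ nor the ball $|\chi|\leq\varepsilon$. It starts in the former. Thus $\x$ is bounded, and by \eqref{split} so is each $W_{ik}=G_{ik}-F_{ik}(\x)$. The solution therefore exists for all $t\geq0$.

Fix $t$. If $|\chi(t)|\leq\varepsilon$, then $\|\chi(t)\|\leq v$. Otherwise the solution has not yet entered the smaller ball, so \eqref{decay} holds on all of $[0,t]$ and $|\chi|$ decreases there. Integrating \eqref{decay} and using $\alpha(s)\leq s^2$,
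\[
|\chi(0)|^2\geq|\chi(t)|^2+\delta t\,\alpha(|\chi(t)|)\geq(1+\delta t)\,\alpha(|\chi(t)|).
\]
Hence
\[
\|\chi(t)\|\leq c\,\alpha^{-1}\!\left(\frac{|\chi(0)|^2}{1+\delta t}\right)\leq\phi(\|\chi(0)\|,\delta t),
\]
which proves \eqref{bound}. \hfill$\Box$

\end{document}
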